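# CRRA Portfolio Selection via Repeated KL Projection: General Laws and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Gastpar showed that, for finitely supported payoffs, the certainty-equivalent growth rate under constant relative risk aversion (CRRA) $\rho$ is a constant minus a Rényi divergence of order $\rho$. We prove a quantitative form of this decomposition for every $\rho\neq1$ and every law of $m$ nonnegative payoffs with positive sum and finite optimal growth rate. Put $\kappa=\max\{\rho,1/\rho\}$ and $\lambda=1-1/\kappa$. Then $T$ Kullback–Leibler (KL) projections produce a decomposition whose constant is within $\lambda^T\log m$ of the optimal growth rate, and a portfolio that is optimal within the same margin. On $k$ states the margin can be replaced by $\log k/\sum_{t=0}^{T-1}\lambda^{-t}$. The latter bound is minimax, up to the additive constant $\log(14/\lambda)$, among deterministic procedures that see the payoffs only through KL projections and output a mixture of the resulting portfolios. For $\kappa\ge2$ and $1/k\le\varepsilon\le\kappa^{-16}$, the number of projections such procedures need for accuracy $\varepsilon$ is $\Theta(\kappa\log(\varepsilon^{-1}\log k))$, with absolute constants.

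## I. Introduction

An investor divides one unit of wealth among $m$ assets according to a portfolio $\mathbf b$. The market then reveals a payoff vector $\mathbf X$, and the investor receives $W_{\mathbf b}=\langle\mathbf b,\mathbf X\rangle$. Under logarithmic utility, choosing $\mathbf b$ is a KL projection, with a classical theory and a classical algorithm [1], [2], [3, Ch. 16]. This paper asks how many such logarithmic problems it takes to solve the problem of an investor with any other constant relative risk aversion $\rho$.

The link between $\rho$ and Rényi divergence was developed for horse races by Bleuler, Lapidoth, and Pfister [4]. Yang and Gastpar [5] extended it to general payoffs of finite support. After enlarging the support to a symmetric covering set, they write the certainty-equivalent (CE) growth rate as

$$G_\rho(W_{\mathbf b})=-\mathrm D_\rho(\tilde p\,\|\,\bar q_{\mathbf b})-\mathrm H_\rho(\tilde p)+\log Z_q. \tag{1}$$

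Here $\tilde p\propto p^{1/\rho}$ is the tilted market law, and $\bar q_{\mathbf b}(\mathbf x)=\langle\mathbf b,\mathbf x\rangle/Z_q$ is normalized over the covering. The divergence in (1) generally stays positive at the optimum, so the last two terms only bound the optimal growth rate. To minimize the divergence, they alternate a tilting step with a KL projection. They prove descent for $\rho<1$ and local contractivity at regular interior fixed points for $\rho<2$, and they leave $\rho\ge2$ open.

Convex duality shows that an optimally chosen reference measure makes such a bound tight [6], [7, Sec. 6], but finding that measure amounts to solving the problem. In finite markets, Aboussalah [8] computes a robust log-optimal portfolio, which is CRRA-optimal for some $\rho>1$, by alternating projections. He deduces convergence from Csiszár and Tusnády [9] and obtains the local rate $1-1/\rho$.

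We give global bounds and their converses. Theorem 1 removes the finite-support assumption from (1). It replaces the covering by a reference density built from $T$ possibly inexact KL projections, and the slack in the decomposition then decays geometrically for every $\rho\ne1$. Theorem 2 determines, up to an additive constant, the least worst-case loss of a deterministic procedure that uses $T$ projections on $k$ states. Theorem 3 determines the number of projections needed for high accuracy, up to an absolute factor, when $\rho\ge2$ or $\rho\le1/2$ and there are enough states. Proposition 2 makes the local contractivity result of [5] global for $1<\rho<2$.

## II. Problem Formulation

### A. Notation

Logarithms are natural. We work on a probability space $(\Omega,P)$ with expectation $\mathbb E$. Densities are taken with respect to $P$, and relations between random variables hold almost surely. The portfolio simplex is $\Delta^{m-1}$. We fix $\rho\in(0,1)\cup(1,\infty)$ and write, for $T\ge1$,

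$$\kappa=\max\{\rho,1/\rho\},\qquad \lambda=1-\frac1\kappa,\qquad \Lambda_T=\sum_{t=0}^{T-1}\lambda^{-t}=(\kappa-1)(\lambda^{-T}-1).$$

For a probability density $f>0$ and a function $q\ge0$ with $\mathbb E[q]\le1$, the Rényi divergence is

$$\mathrm D_\rho(f\|q)=\frac1{\rho-1}\log\mathbb E[f^\rho q^{1-\rho}].$$

It is nonnegative by Jensen's inequality.

### B. Preliminaries

**Definition 1 (Market and CE Growth Rate).** For $Z\ge0$ and $\alpha\neq1$, let $G_\alpha(Z)=\frac1{1-\alpha}\log\mathbb E[Z^{1-\alpha}]$. A **market** is a random vector $\mathbf X\in\mathbb R_+^m$ whose total payoff $M=\sum_iX_i$ satisfies

$$M>0,\qquad \mathbb E[M^{1-\rho}]<\infty. \tag{2}$$

Its **optimal growth rate** is $G_\rho^\star=\sup_{\mathbf b\in\Delta^{m-1}}G_\rho(W_{\mathbf b})$.

Maximizing $G_\rho(W_{\mathbf b})$ is equivalent to maximizing expected CRRA utility. Since $G_\rho(M)-\log m\le G^\star_\rho\le G_\rho(M)$, the moment condition in (2) says exactly that $G_\rho^\star$ is finite.

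**Definition 2 (Pricing Density).** A **pricing density** is a random variable $Y>0$ with $\mathbb E[YX_i]\le1$ for all $i$ and $\mathbb E[Y^{1-1/\rho}]<\infty$. Its **tilted density** is $\tilde f_Y=Y^{1-1/\rho}/\mathbb E[Y^{1-1/\rho}]$.

The computation behind [4] and [5] works for any pricing density.

**Proposition 1.** For every pricing density $Y$ and every portfolio $\mathbf b$,

$$G_\rho(W_{\mathbf b})=-\mathrm D_\rho(\tilde f_Y\,\|\,YW_{\mathbf b})-G_{1/\rho}(Y). \tag{3}$$

In particular, $G_\rho^\star\le-G_{1/\rho}(Y)$.

*Proof.* We have $\mathbb E[YW_{\mathbf b}]\le1$ and

$$\mathbb E\big[\tilde f_Y^{\rho}(YW_{\mathbf b})^{1-\rho}\big]=\mathbb E[W_{\mathbf b}^{1-\rho}]\big/\mathbb E[Y^{1-1/\rho}]^\rho.$$

Take logarithms and divide by $\rho-1$. ∎

**Example 1.** If $\mathbf X$ has a finitely supported law $p$, then $Y=1/(Z_q\,p(\mathbf X))$ is a pricing density with $-G_{1/\rho}(Y)=\log Z_q-\mathrm H_\rho(\tilde p)$. For this choice, (3) is (1).

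We will also use the following identity, which holds by direct substitution whenever $Z>0$ and $G_\rho(Z)$ is finite:

$$G_{1/\rho}\big(Z^{-\rho}/\mathbb E[Z^{1-\rho}]\big)=-G_\rho(Z). \tag{4}$$

**Definition 3 (KL Projection).** Let $f>0$ be a probability density and let $\eta\ge0$. An **$\eta$-projection** of $f$ is a portfolio whose wealth $V$ is positive and satisfies

$$\mathbb E[fX_i/V]\le e^\eta\qquad\text{for all }i. \tag{5}$$

When $\eta=0$ we call it a **KL projection**.

For $\eta=0$, (5) is the Kuhn–Tucker condition for log-optimality under the law $r=fP$ [3, Ch. 16]. On a finite support it says that the portfolio minimizes $\mathrm D(r\|\bar q_{\mathbf b})$, which is the portfolio step of [5]. The next fact is standard.

**Lemma 1.** A KL projection exists, and its wealth is unique.

*Proof.* The function $\mathbf b\mapsto\mathbb E[f\log(W_{\mathbf b}/M)]$ is nonpositive, upper semicontinuous by Fatou's lemma, and finite at the uniform portfolio. It therefore has a maximizer, whose wealth $V$ is positive. Optimality gives $\gamma^{-1}\mathbb E[f\log(1+\gamma(X_i/V-1))]\le0$ for $0<\gamma\le1/2$. Monotone convergence as $\gamma\downarrow0$ yields (5) with $\eta=0$. If two attainable wealths $V,V'$ satisfy this condition, then $\mathbb E[f(V/V'+V'/V)]\le2$, so $V=V'$. ∎

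**Definition 4 (Projection Procedure).** Let $\Omega=[k]$ and let $P$ have full support. A **$T$-projection procedure** is a deterministic rule that knows $P$ and $\rho$ but not the assets. It chooses positive probability densities $f_1,\dots,f_T$ adaptively. After each choice it observes the wealth vector $V_t$ of a KL projection $\mathbf b_t$ of $f_t$. It outputs a mixture $\mathbf b$ of $\mathbf b_1,\dots,\mathbf b_T$ and incurs the loss $G^\star_\rho-G_\rho(W_{\mathbf b})$.

The **minimax loss** $\mathcal E_T(k)$ is the infimum over procedures of the supremum of the loss over all $P$ and all markets on $k$ states, with any number of assets. We write $T^\star(k,\varepsilon)=\min\{T\ge1:\mathcal E_T(k)\le\varepsilon\}$.

## III. Main Results

A projection splits its input density into a wealth factor and a price factor. The iteration below tilts by one of the two. Given $f_t$, let $\mathbf b_t$ be any $\eta$-projection of $f_t$, and set

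$$V_t=W_{\mathbf b_t},\qquad Y_t=\frac{f_t}{V_t},\qquad f_{t+1}\propto\begin{cases}V_t^\lambda,&\rho<1,\\ Y_t^\lambda,&\rho>1.\end{cases} \tag{6}$$

We use two initializations, each with its own averaging weights $\omega_t$ and margin $\Delta_T$. In both cases the weights sum to one.

**(a) Any market.** Take $f_1\propto M^{1-\rho}$. Let $\mathbf b_0$ be uniform, $V_0=M/m$, and $Y_0=M^{-\rho}/\mathbb E[M^{1-\rho}]$. Put $\omega_0=\lambda^T$, $\omega_t=(1-\lambda)\lambda^{T-t}$ for $1\le t\le T$, and $\Delta_T=\lambda^T\log m$.

**(b) A market on $k$ states of positive probability.** Take $f_1$ to be the density of the uniform law. Put $\omega_t=(1-\lambda)\lambda^{T-t}/(1-\lambda^T)$ for $1\le t\le T$, and $\Delta_T=(\log k)/\Lambda_T$.

**Theorem 1 (Decomposition with Geometrically Small Slack).** In either case the iteration (6) is well defined. Let $\bar{\mathbf b}=\sum_t\omega_t\mathbf b_t$ and $\bar Y=e^{-\eta}\sum_t\omega_tY_t$. Then $\bar Y$ is a pricing density, and there is a constant $\delta$ such that, for every portfolio $\mathbf b$,

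$$G_\rho(W_{\mathbf b})=G^\star_\rho+\delta-\mathrm D_\rho(\tilde f_{\bar Y}\,\|\,\bar YW_{\mathbf b}),$$

where

$$0\le\delta\le\mathrm D_\rho(\tilde f_{\bar Y}\,\|\,\bar YW_{\bar{\mathbf b}})\le\Delta_T+\eta. \tag{7}$$

In particular, $G_\rho^\star-G_\rho(W_{\bar{\mathbf b}})\le\Delta_T+\eta$.

**Remark 1 (Interpretation of the divergence).** In (1), the divergence equals the investor's loss up to an unknown offset. In Theorem 1 the offset is at most $\Delta_T+\eta$. This bound does not depend on the sizes of the payoffs or on whether the optimum is interior, and the projection errors do not accumulate.

**Remark 2 (Origin of the iteration).** For $\rho<1$ and $\eta=0$, (6) is the alternating map of [5]. For $\rho>1$, it is essentially the alternation of [8] with the tilting exponent held fixed. The factorization $f_t=V_tY_t$ is the entropy splitting of Csiszár et al. [10].

*Proof of Theorem 1.* Put $(A_t,B_t)=(V_t,Y_t)$ if $\rho>1$, and $(A_t,B_t)=(Y_t,V_t)$ if $\rho<1$. Then $f_t=A_tB_t$ and $f_{t+1}\propto B_t^\lambda$ for $t\ge1$.

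The normalizers are finite. For $\rho<1$, this follows from $V_t^\lambda\le M^{1-\rho}$. For $\rho>1$, it follows from (5) and Hölder's inequality in the form

$$\mathbb E[Y^\lambda]\le\mathbb E[YM]^\lambda\,\mathbb E[M^{1-\rho}]^{1-\lambda}. \tag{8}$$

Let $g_t=G_{1/\kappa}(B_t)=\lambda^{-1}\log\mathbb E[B_t^\lambda]$. For $t\ge1$ we have $f_{t+1}=(e^{-g_t}B_t)^\lambda$, so

$$\log A_t+g_t=\log f_t-\lambda^{-1}\log f_{t+1}.$$

Multiply by $(1-\lambda)\lambda^{T-t}$ and sum. Since $(1-\lambda)/\lambda=1/(\kappa-1)$, the sum telescopes to

$$\sum_{t=1}^T(1-\lambda)\lambda^{T-t}(\log A_t+g_t)=\frac{\lambda^T\log f_1-\log f_{T+1}}{\kappa-1}. \tag{9}$$

We claim that, in both cases,

$$\sum_t\omega_t(\log A_t+g_t)\ge-\Delta_T-\frac{\log f_{T+1}}{\kappa-1}. \tag{10}$$

In case (a), $f_1\propto A_0^{1-\kappa}$, and (4) gives $G_\kappa(A_0)+g_0=-\log m$. Hence $\log f_1=-(\kappa-1)(\log A_0+g_0+\log m)$. Substituting in (9) gives (10) with equality. In case (b), $f_{T+1}\le kf_1$. Substituting $\log f_1\ge\log f_{T+1}-\log k$ in (9) and dividing by $1-\lambda^T$ gives (10).

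Let $\bar A,\bar B,\bar g$ be the $\omega$-weighted averages. By (10) and concavity of the logarithm,

$$\bar A^{\,1-\kappa}\le e^{(\kappa-1)(\bar g+\Delta_T)}f_{T+1}. \tag{11}$$

Taking expectations gives $G_\kappa(\bar A)\ge-\bar g-\Delta_T$. The functional $G_{1/\kappa}$ is concave, so $G_{1/\kappa}(\bar B)\ge\bar g$.

By (5), together with $\mathbb E[Y_0M]=1$ in case (a), we have $\mathbb E[\bar YX_i]\le1$. The moment $\mathbb E[\bar Y^{1-1/\rho}]$ is finite by (8) if $\rho>1$ and by (11) if $\rho<1$. Thus $\bar Y$ is a pricing density, and Proposition 1 gives

$$\mathrm D_\rho(\tilde f_{\bar Y}\,\|\,\bar YW_{\bar{\mathbf b}})=\eta-G_\kappa(\bar A)-G_{1/\kappa}(\bar B)\le\eta+\Delta_T.$$

Finally, set $\delta=-G_{1/\rho}(\bar Y)-G_\rho^\star$. By (3), $\delta=\inf_{\mathbf b}\mathrm D_\rho(\tilde f_{\bar Y}\|\bar YW_{\mathbf b})$, which proves the remaining claims. ∎

The next theorem shows that no projection procedure improves the coefficient of $\log k$ in case (b), for any $T$ or $\rho$.

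**Theorem 2 (Minimax Loss).** For all $\rho\neq1$, $T\ge1$, and $k\ge2$,

$$\frac{\log k}{\Lambda_T}-\log\frac{14}{\lambda}\;\le\;\mathcal E_T(k)\;\le\;\frac{\log k}{\Lambda_T}.$$

The upper bound is case (b) of Theorem 1 with $\eta=0$. The lower bound is proved in Appendix B. Solving both bounds for $T$ gives the second statement below.

**Corollary 1.** Fix $\rho\ne1$ and let $k\to\infty$. For fixed $T$, $\mathcal E_T(k)/\log k\to1/\Lambda_T$. For fixed $\varepsilon>0$,

$$T^\star(k,\varepsilon)=\frac{\log\log k}{\log(1/\lambda)}+O(1).$$

The lower bound in Theorem 2 is empty once the loss is small. It leaves open whether momentum could then reduce the factor $\kappa$ to $\sqrt\kappa$, or whether a Newton-type method could converge superlinearly. Neither is possible uniformly over markets.

**Theorem 3 (Number of Projections for High Accuracy).** If $\kappa\ge2$ and $1/k\le\varepsilon\le\kappa^{-16}$, then

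$$\frac{\kappa}{3000}\log\frac{\log k}{\varepsilon}\;\le\;T^\star(k,\varepsilon)\;\le\;2+\kappa\log\frac{\log k}{\varepsilon}.$$

The proof uses the following lemma, established in Appendix C.

**Lemma 2.** In each of the following cases, $\mathcal E_T(k)>\varepsilon_T$ whenever $k\ge1/\varepsilon_T$:

1. $\kappa\ge2$ and $\varepsilon_T=300^{-T}$;
2. $\kappa\ge240$ and $\varepsilon_T=\kappa^{-15}2^{-80T/\kappa}$.

*Proof of Theorem 3.* The upper bound follows from Theorem 2 and $\Lambda_T\ge\lambda^{-(T-1)}\ge e^{(T-1)/\kappa}$.

For the lower bound, let $T=T^\star(k,\varepsilon)$. Since $k\ge1/\varepsilon$, Lemma 2 forces $\varepsilon_T<\varepsilon$. Use its first case if $\kappa<240$. Otherwise use its second case and $\kappa^{15}\le\varepsilon^{-15/16}$. Either way,

$$\log(1/\varepsilon)\le1400\,T/\kappa.$$

Theorem 2 and $\lambda\ge1/2$ give $\log k\le4\Lambda_T\le4\kappa e^{2T/\kappa}$. As $4\kappa\le1/\varepsilon$, we conclude that

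$$\log\frac{\log k}\varepsilon\le2\log\frac1\varepsilon+\frac{2T}\kappa\le\frac{3000\,T}\kappa.\qquad∎$$

We close this section with the exact alternating map of [5], which uses $f\propto V^{1-\rho}$ for every $\rho$.

**Proposition 2 (Global Contraction of the Alternating Map).** Let $1<\rho<2$, and let $V$ be an attainable wealth with finite $G_\rho(V)$ in any market. If $V'$ is the wealth of the KL projection of $f\propto V^{1-\rho}$, then

$$G^\star_\rho-G_\rho(V')\le(\rho-1)\big(G^\star_\rho-G_\rho(V)\big).$$

For every $\rho\ge2$, the iterates of this map can fail to converge.

*Proof.* Put $s=\rho-1$, and let $U$ be an attainable wealth with finite $G_\rho(U)$. Then

$$(V')^{-s}=\Big(V^{-s}\frac U{V'}\Big)^{s(1-s)}\Big(V^{-s}\frac V{V'}\Big)^{s^2}\big(U^{-s}\big)^{1-s}.$$

The three outer exponents sum to one. By (5), each of the first two bases has expectation at most $\mathbb E[V^{-s}]$. Hölder's inequality gives $G_\rho(V')\ge sG_\rho(V)+(1-s)G_\rho(U)$, and we take the supremum over $U$.

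For the last claim, take a race between two equally likely horses with equal odds. The map sends $b_1/b_2$ to $(b_1/b_2)^{1-\rho}$. For $\rho\ge2$, the portfolios do not converge from any nonuniform interior start. ∎

## IV. Discussion

Geometric upper bounds of the shape found in Theorem 1 are familiar from mirror descent under relative smoothness and relative strong convexity [11]. Chu and Li [12] derive such bounds for a class of multiplicative updates on a finite simplex. On a finite state space, the rate $\lambda$ should be viewed as an instance of the same phenomenon. The pointwise identity (9) additionally handles arbitrary laws, controls the portfolio and the pricing density together, and gives the coefficient that Theorem 2 shows to be optimal.

Our lower bounds use the resisting-oracle method of Nemirovski and Yudin [13]. The closest precedent is the $\Omega(1/T)$ bound of Aguirre and Ostrovskii [14] for entropy-smooth convex minimization, which is tight up to a logarithmic factor. As in their construction, we hide new information on states of small query mass and use offsets to keep earlier answers valid. Here the hidden states are organized into nested sets, which lets us recover the factor $\log k$ with its exact coefficient and the full factor $\kappa$.

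These lower bounds count projections made by deterministic procedures. They do not restrict algorithms that read the payoff matrix directly. The best constant in Theorem 3 and the regime $\varepsilon<1/k$ are not determined here. As in [5], the market law is taken as known.

## References

[1] J. L. Kelly, "A new interpretation of information rate," *Bell Syst. Tech. J.*, 1956.

[2] T. M. Cover, "An algorithm for maximizing expected log investment return," *IEEE Trans. Inf. Theory*, 1984.

[3] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[4] C. Bleuler, A. Lapidoth, and C. Pfister, "Gambling and Rényi divergence," arXiv:1901.06278, 2019.

[5] B.-Y. Yang and M. Gastpar, "Single-period portfolio selection via information projection," arXiv:2605.03184, 2026.

[6] T. Goll and L. Rüschendorf, "Minimax and minimal distance martingale measures and their relationship to portfolio optimization," *Finance Stoch.*, 2001.

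[7] M. Larsson, A. Ramdas, and J. Ruf, "The numeraire e-variable and reverse information projection," arXiv:2402.18810, 2024.

[8] A. M. Aboussalah, "Model doubt, risk aversion, and the threshold for trading: A geometry of pricing measures," arXiv:2611.28288, 2026.

[9] I. Csiszár and G. Tusnády, "Information geometry and alternating minimization procedures," *Statist. Decisions*, Suppl. 1, 1984.

[10] I. Csiszár, J. Körner, L. Lovász, K. Marton, and G. Simonyi, "Entropy splitting for antiblocking corners and perfect graphs," *Combinatorica*, 1990.

[11] H. Lu, R. M. Freund, and Y. Nesterov, "Relatively smooth convex optimization by first-order methods, and applications," *SIAM J. Optim.*, 2018.

[12] C.-N. Chu and Y.-H. Li, "Multiplicative gradient method for log-homogeneous optimization: A unified mirror-descent framework," arXiv:2610.16335, 2026.

[13] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

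[14] J. M. Aguirre and D. M. Ostrovskii, "Entropy-smooth convex optimization cannot be accelerated," arXiv:2607.27476, 2026.

## Appendix A: Hiding an Asset

Throughout the appendices, $P$ is uniform on $[k]$ and $s=\kappa-1$. An asset is a function on $[k]$, and we identify the query $f_t$ with the law $r_t=f_tP$.

An *adversary* plays against a deterministic query rule as follows. After seeing $r_t$, it creates a strictly positive asset $a_t$ and answers with the wealth $V_t$ of the KL projection of $r_t$ in the market $(a_1,\dots,a_t)$. After $T$ rounds it creates one more strictly positive asset $a_\star$. Let $\mathcal M_0=(a_1,\dots,a_T)$ and $\mathcal M_1=(a_1,\dots,a_T,a_\star)$.

**Lemma 3.** Let $\varepsilon>0$. Suppose that, against every query rule, an adversary ensures

$$\mathbb E_{r_t}\big[(a-a_t)/V_t\big]\le0\quad\text{for every $t$ and every asset $a$ created after $a_t$.} \tag{12}$$

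The following then hold for both $\rho=\kappa$ and $\rho=1/\kappa$.

1. If it also ensures $G_\kappa(a_\star)-G_\kappa^\star(\mathcal M_0)\ge\varepsilon$, then $\mathcal E_T(k)\ge\varepsilon$.
2. If $\varepsilon<1$ and it also ensures
$$\sum_{z\in[k]}a_\star(z)^{-\kappa}\big(a_t(z)-a_\star(z)\big)\le-\varepsilon\sum_{z\in[k]}a_\star(z)^{1-\kappa}\quad\text{for all }t, \tag{13}$$
then $\mathcal E_T(k)>\varepsilon$.

*Proof.* Since $\mathbb E_{r_t}[a_t/V_t]\le1$, condition (12) extends (5) to all later assets. Thus $V_t$ is the correct answer in both $\mathcal M_0$ and $\mathcal M_1$.

For $\rho=\kappa$, the output wealth is attainable in $\mathcal M_0$. Under the hypothesis of part 1, its loss in $\mathcal M_1$ is therefore at least $\varepsilon$.

For $\rho=1/\kappa$, we pass to antiblocking markets, as in [10]. For a market $\mathcal M$ with strictly positive payoffs, let $\mathcal M^\circ$ have as its assets the vertices of the polytope

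$$\{y\ge0:\mathbb E[ya]\le1\text{ for every asset $a$ of }\mathcal M\}.$$

If $V$ answers $f$ in $\mathcal M$, then $f/V$ answers $f$ in $\mathcal M^\circ$. Indeed, $f/V$ lies in the polytope, and $\mathbb E[fy/(f/V)]=\mathbb E[yV]\le1$ for every $y$ in it.

Moreover, $G^\star_{1/\kappa}(\mathcal M^\circ)=-G^\star_\kappa(\mathcal M)$. The inequality "$\le$" follows from Proposition 1 and continuity. For equality, let $W$ be optimal in $\mathcal M$. The first-order condition places $W^{-\kappa}/\mathbb E[W^{1-\kappa}]$ in the polytope, and (4) applies.

Now feed a procedure for $\rho=1/\kappa$ the answers $f_t/V_t$. This defines a query rule for the adversary, and the answers are correct in both $\mathcal M_0^\circ$ and $\mathcal M_1^\circ$. The output wealth is attainable in $\mathcal M_1^\circ$, so its loss in $\mathcal M_0^\circ$ is at least $G^\star_\kappa(\mathcal M_1)-G^\star_\kappa(\mathcal M_0)\ge\varepsilon$. This proves part 1.

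Under (13), $a_\star^{-\kappa}/((1-\varepsilon)\mathbb E[a_\star^{1-\kappa}])$ is a pricing density for $\mathcal M_0$. Proposition 1 and (4) give $G_\kappa(a_\star)-G^\star_\kappa(\mathcal M_0)\ge-\log(1-\varepsilon)>\varepsilon$. Part 2 now follows from part 1. ∎

The proof produces two markets with identical answers. Hence even the number $G^\star_\rho$ cannot be estimated with worst-case error below $\varepsilon/2$, whatever form the output takes.

## Appendix B: Lower Bound in Theorem 2

Put $\varepsilon=(\log k)/\Lambda_T-\log(14/\lambda)$, which we may assume is positive. Let $\pi_j=(1-\lambda)\lambda^{T-j}$ for $0\le j\le T$, so that $\sum_j\pi_j<1$.

*Sizes.* Starting from $n_T=1$, define for $j=T,\dots,1$

$$H_j=e^\varepsilon(n_j/\pi_j)^{1/s},\qquad n_{j-1}=\lceil4H_jn_j\rceil.$$

Since $n_{j-1}\le5H_jn_j$ and $1+1/s=1/\lambda$, we have

$$\log n_{j-1}\le\lambda^{-1}\log n_j+\varepsilon+\log5+s^{-1}\log(1/\pi_j).$$

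Iterating gives

$$\log n_0\le\sum_{j=1}^T\lambda^{-(j-1)}\Big(\varepsilon+\log5+\frac{\log\kappa+(T-j)\log(1/\lambda)}s\Big).$$

Under weights proportional to $\lambda^{-(j-1)}$, the variable $T-j$ is a truncated geometric variable with mean at most $\lambda/(1-\lambda)=s$. Also $\log\kappa\le s$. Hence

$$\log n_0\le\Lambda_T\big(\varepsilon+\log(5e/\lambda)\big)\le\log k.$$

Increase $n_0$ to $k$ and put $H_0=e^\varepsilon(k/\pi_0)^{1/s}$. Then $H_0\ge\dots\ge H_T\ge1$.

*Assets.* Let $S_0=[k]$. In round $t$, let $S_t$ consist of the $n_t$ states of $S_{t-1}$ with the smallest $r_t$-mass. Then $r_t(S_t)\le r_t(S_{t-1})/(4H_t)$. Write $L_j=S_j\setminus S_{j+1}$ for $j<T$ and $L_T=S_T$. Define

$$a_t=\begin{cases}H_j&\text{on }L_j,\ j\le t-2,\\ 2H_{t-1}&\text{on }L_{t-1},\\ 1&\text{on }S_t,\end{cases}\qquad\quad a_\star=H_j\ \text{ on }L_j,\ \ 0\le j\le T.$$

*Consistency.* An asset $a$ created after $a_t$ agrees with $a_t$ outside $S_{t-1}$. On $L_{t-1}$ we have $a-a_t=-H_{t-1}$ and $V_t\le2H_{t-1}$. On $S_t$ we have $a\le2H_t$ and $a_t=V_t=1$. Therefore

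$$\mathbb E_{r_t}\Big[\frac{a-a_t}{V_t}\Big]\le-\tfrac12r_t(L_{t-1})+(2H_t-1)r_t(S_t)\le-\tfrac12r_t(S_{t-1})+2H_tr_t(S_t)\le0.$$

*Loss.* Every wealth $W$ attainable in $\mathcal M_0$ equals $1$ on $S_T$, so $\mathbb E[W^{-s}]\ge1/k$. On the other hand,

$$\mathbb E[a_\star^{-s}]\le\frac1k\sum_{j=0}^Tn_jH_j^{-s}\le\frac{e^{-s\varepsilon}}k.$$

Thus $G_\kappa(a_\star)-G^\star_\kappa(\mathcal M_0)\ge\varepsilon$, and Lemma 3 completes the proof. ∎

## Appendix C: Proof of Lemma 2

In each case we verify (12), and (13) with $\varepsilon=\varepsilon_T$.

### A. The Case $\kappa\ge2$

Let $\psi=8^{-1/s}\in[1/8,1)$ and $n=\lfloor k/132^T\rfloor\ge k/(2\cdot132^T)$. Put $n_t=132^{T-t}n$ and $N_t=\sum_{u=t}^Tn_u$, with $N_{T+1}=0$. Then $N_{t+1}\le n_t/131$ and $N_1\le k/131$. Fix disjoint blocks $F_1,\dots,F_T$ with $|F_t|=3n_t$.

*Assets.* In round $t$, let $S_t$ be the third of $F_t$ with the smallest $r_t$-mass. Let $a_\star$ equal $\psi$ on $\bigcup_tS_t$ and $1$ elsewhere. Let $a_t$ equal $\psi/2$ on $S_t$, equal $2$ on the rest of $F_t\cup\dots\cup F_T$, and agree with $a_\star$ elsewhere. This definition of $a_t$ uses only $S_1,\dots,S_t$.

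*Consistency.* An asset created after $a_t$ equals $a_\star$ on $F_t$ and is at most $a_t$ outside $F_t$. Also $V_t=2$ on $F_t\setminus S_t$, and $V_t\ge\psi/2$ on $S_t$. The left side of (12) is thus at most $r_t(S_t)-\frac12r_t(F_t\setminus S_t)\le0$.

*Loss.* On $\bigcup_tS_t$ we have $a_\star^{-\kappa}=8/\psi\le64$. Summing separately over $F_t\setminus S_t$, over $S_t$, and over the later blocks bounds the left side of (13) by

$$2n_t-4n_t+130N_{t+1}\le-n.$$

Furthermore, $\sum_za_\star(z)^{1-\kappa}\le k+8N_1\le1.1k$. Since $n/(1.1k)\ge1/(2.2\cdot132^T)\ge300^{-T}$, condition (13) holds. ∎

### B. The Case $\kappa\ge240$

*Parameters.* Set

$$\ell=\lceil\log\kappa\rceil,\quad d=\Big\lfloor\frac\kappa{40\ell}\Big\rfloor\ge1,\quad\beta=\frac1{8d},\quad R=(1-\beta)^{-\kappa},\quad K=8d\ell\,9^\ell.$$

Using $\kappa/(80\ell)\le d\le\kappa/(40\ell)$ and $\log\kappa\le\ell\le1.2\log\kappa$, we obtain

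$$20dK\le\kappa^29^\ell\le e^{5\ell}\le e^{\kappa/(8d)}\le R\le e^{\kappa/(7d)}\le\kappa^{14}. \tag{14}$$

Extra queries can only help the procedure, so we allow it $J=\lceil T/\ell\rceil$ groups of $\ell$ queries. Write $r_{j,h}$ for query $h$ of group $j$. Put

$$n=\lfloor\varepsilon_Tk\rfloor\ge\frac{\varepsilon_Tk}2,\qquad n_j=2^{\lfloor(J-j)/d\rfloor}n,\qquad N_j=\sum_{i=j}^Jn_i,\qquad\sigma_j=\frac{KN_j}k.$$

Summing geometric series gives $N_j\le2dn_j$ and $\sum_{i<j}1/n_i\le2d/n_j$. Since $(J-1)/d\le80T/\kappa$ and $2d\le\kappa$, (14) implies

$$RN_1\le n/\varepsilon_T\le k,\qquad \sigma_j\le1/20,\qquad 9^\ell N_1\le k/2.$$

*Assets.* Before group $j$, choose a block $S_{j,0}$ of $9^\ell n_j$ states, disjoint from the earlier blocks, with the smallest mass under

$$\nu_j=\sum_{i<j}\sum_{h=1}^\ell\frac{r_{i,h}}{n_i}.$$

This measure has total mass at most $2d\ell/n_j$, and at least $k/2$ states are available. Hence $\nu_j(S_{j,0})\le K/(2k)$, and so

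$$r_{i,h}(S_{j,0})\le\frac{Kn_i}{2k}\le\frac{\sigma_i-\sigma_j}2\qquad\text{for }i<j. \tag{15}$$

After query $r_{j,h}$, let $S_{j,h}$ be the ninth of $S_{j,h-1}$ with the smallest $r_{j,h}$-mass. Put $L_{j,h}=S_{j,h-1}\setminus S_{j,h}$ and $C_j=S_{j,\ell}$, so that $|C_j|=n_j$. Define

$$a_{j,h}=1+\sigma_j-\beta\,\mathbb 1_{C_1\cup\dots\cup C_{j-1}}+\tfrac12\mathbb 1_{L_{j,h}}-\tfrac12\mathbb 1_{S_{j,h}},\qquad a_\star=1-\beta\,\mathbb 1_{C_1\cup\dots\cup C_J}.$$

All these assets, and hence all the answers $V_{j,h}$, take values in $[1/2,2]$.

*Consistency.* Fix $(j,h)$, write $r=r_{j,h}$, and let $\phi=\mathbb 1_{S_{j,h}}-\frac12\mathbb 1_{L_{j,h}}$. By the choice of $S_{j,h}$,

$$\mathbb E_r[\phi/V_{j,h}]\le2r(S_{j,h})-\tfrac14r(L_{j,h})\le0.$$

If $a$ is $a_\star$ or a later asset of group $j$, then $a-a_{j,h}\le\phi$. If $a$ belongs to a group $i>j$, then

$$a-a_{j,h}\le\phi+\tfrac12\mathbb 1_{S_{i,0}}-(\sigma_j-\sigma_i).$$

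The two additional terms contribute at most $r(S_{i,0})-\frac12(\sigma_j-\sigma_i)$ to the left side of (12). This is nonpositive by (15), so (12) holds.

*Loss.* The weight $a_\star^{-\kappa}$ equals $R$ on $\bigcup_jC_j$ and $1$ elsewhere. Hence

$$\sum_za_\star(z)^{1-\kappa}\le\sum_za_\star(z)^{-\kappa}\le k+RN_1\le2k.$$

We also have

$$a_{j,h}-a_\star=\sigma_j+\beta\,\mathbb 1_{C_j\cup\dots\cup C_J}+\tfrac12\mathbb 1_{L_{j,h}}-\tfrac12\mathbb 1_{S_{j,h}}.$$

The set $L_{j,h}$ misses every $C_i$, and $S_{j,h}\supseteq C_j$. By (14), the left side of (13) is therefore at most

$$\begin{aligned}2k\sigma_j+R\beta N_j+\tfrac12\,9^\ell n_j-\tfrac12Rn_j&\le n_j\big(4dK+\tfrac12\,9^\ell-\tfrac14R\big)\\&\le n_j\big(\tfrac12\,9^\ell-dK\big)\le-4n\le-2k\varepsilon_T.\end{aligned}$$

Thus (13) holds, and Lemma 3 completes the proof. ∎
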